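# Sharp Running Time Tails for Interruptible Perfect Sampling and Coupling From the Past

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A perfect simulation algorithm with random running time $T$ can be run in blocks so that long waits become rare. Huber showed that for interruptible algorithms and for Coupling From the Past (CFTP), the chance of needing more than $k\mathbf E[T]$ steps can be held to $4\exp(-0.186k^{\ln 2/\ln 3})$ without knowing $\mathbf E[T]$. This article determines which tails are possible for black-box methods, which see only whether each attempt succeeds. For CFTP the coalescence test is assumed to be consistent. For nondecreasing $\psi$, a bound $Ce^{-\psi(k)}$ can be guaranteed on all problems, for some $C$, exactly when $\int_1^\infty\psi(k)k^{-2}\,dk$ is finite. When $C=e$ and $\psi(k)/k$ is nonincreasing, the critical value of this integral tends to $4$ as $\psi(1)\to0$, in both settings. When the mean is known and the final forward run is counted, the best exponential rate for CFTP over all problems is exactly $1/2$.

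**Keywords:** perfect simulation; coupling from the past; restart strategies; tail bounds

## 1. THE RUNNING TIME OF PERFECT SIMULATION

A perfect simulation algorithm draws exactly from a target distribution $\pi$, and the price of exactness is a random running time. This article asks how thin the tail of that running time can be made by a user who is free to decide how the algorithm is run.

Two kinds of algorithm are considered. An *interruptible* algorithm, such as Fill's [3], has output independent of its running time $T$, so it can be abandoned and restarted without bias. *Coupling From the Past* (CFTP), due to Propp and Wilson [8], tests windows of the past of a Markov chain for coalescence, and then runs the coalesced state forward to time $0$. For CFTP, $T$ denotes the length of the shortest window ending at time $0$ on which the test succeeds. The test is assumed throughout to be *consistent*, meaning that it also succeeds on all longer windows ending at $0$.

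A *method* decides which copy of the algorithm to advance, or which window to test. It may be randomized and adaptive, but it observes only success and failure. Its running time $W$ counts all steps taken, including the forward run in CFTP. Sections 2 and 5 give the formal definitions.

Huber [4, Theorem 1.1] gave methods for both kinds of algorithm such that, on every problem,

$$\mathbf P(W>k\mathbf E[T])\le 2\exp(-k(\ln 2)/4) \tag{1.1}$$

when $\mathbf E[T]$ is known, and

$$\mathbf P(W>k\mathbf E[T])\le 4\exp(-0.186k^{\ln 2/\ln 3}) \tag{1.2}$$

when it is not. He also indicated how to replace $\ln2/\ln3$ by any power below $1$. The two theorems below give the optimal forms of these bounds.

**Theorem 1.1.** *Consider either interruptible algorithms or CFTP with a consistent test, where $\mathbf E[T]$ is finite but unknown. Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing, and set*

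$$I(\psi)=\int_1^\infty\frac{\psi(k)}{k^2}\,dk.$$

*Call $\psi$ attainable with constant $C\ge1$ if a single method satisfies*

$$\mathbf P(W>k\mathbf E[T])\le Ce^{-\psi(k)}\quad\text{for every problem and every }k\ge1. \tag{1.3}$$

*(a) The function $\psi$ is attainable with some constant if and only if $I(\psi)<\infty$. Moreover, (1.3) forces $I(\psi)\le4+\ln C$.*

*(b) For each $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Suppose $\psi(k)/k$ is nonincreasing and $\psi(1)\le\delta$. Then $\psi$ is attainable with constant $e$ if $I(\psi)\le4-\epsilon$, and is not attainable with constant $e$ if $I(\psi)\ge4+\epsilon$.*

Thus an exponent of order $k/(\ln k)^{1+\alpha}$ is attainable for every $\alpha>0$, while one of order $k/\ln k$ is not. In particular, no method has a purely exponential tail in $k$ uniformly over problems. For the powers considered in [4], part (b) shows that the best $c$ in the bound $\exp(1-ck^\beta)$ is $(4+o(1))(1-\beta)$ as $\beta\uparrow1$.

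**Theorem 1.2.** *Consider CFTP with a consistent test, where $\mathbf E[T]$ is finite and known. There is a method such that on every problem*

$$\mathbf P(W>k\mathbf E[T])\le3.3\,e^{-k/2}\quad\text{for all }k\ge0. \tag{1.4}$$

*For every $c>1/2$ there is a monotone CFTP problem on two states for which no method has $\mathbf P(W>k\mathbf E[T])=O(e^{-ck})$.*

For interruptible algorithms, the closest earlier work concerns restarts of Las Vegas algorithms. Alt, Guibas, Mehlhorn, Karp, and Wigderson [1] showed that with known mean the best exponential rate is $1$. The exponentially distributed block lengths used for (1.4) come from their work. They also treated unknown means, as did Luby, Sinclair, and Zuckerman [7], whose universal sequence gives an exponent of order $k/\ln(k\mathbf E[T])$. Those bounds weaken as $\mathbf E[T]$ grows. Scaman [9] combined restart sequences with summable weights to improve expected running times.

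Ashur and Har-Peled [2, Appendix A] bound the tail when copies run at a prescribed sequence of speeds. With summable speeds their argument gives exponents such as $k/\ln^2k$, so the sufficiency in Theorem 1.1(a) for interruptible algorithms is essentially theirs. For CFTP, exponential tails with unknown mean are known when the test has additional structure: see Wilson [10] on funnelling and [4, Section 5.1] on reducibility.

The contributions here are the necessity of the integral condition, the sharp constant $4$ in both settings, and the sharp rate $1/2$. Together they show that the forward run of CFTP halves the best rate when the mean is known, but leaves the critical constant unchanged when the mean is unknown.

Section 2 describes how to share time among several block patterns. Section 3 proves Theorem 1.1(a) for interruptible algorithms. Section 4 proves part (b) for them, and treats a mean that is known to lie in an interval. Section 5 carries these results over to CFTP, and proves Theorem 1.2 through Lemmas 5.3 and 5.4.

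## 2. INTERRUPTIBLE PERFECT SAMPLING IN ROUNDS

**Definition.** An *interruptible problem* is an algorithm whose output has distribution $\pi$ and is independent of its running time $T$. The time $T$ takes values in $\{1,2,\ldots\}$ and has finite mean $\mu$.

**Definition.** A *method* has access to independent copies of the algorithm. At each step it advances one copy, new or previously suspended, by one step. Its choices depend only on its own randomness and on the fact that no copy has yet finished. It returns the output of the first copy to finish, and $W$ is the total number of steps taken. It is required that $W<\infty$ with probability $1$.

Given the method's randomness and the running times of all copies, each output still has distribution $\pi$. So a method is itself an interruptible perfect sampler. As in [4], bookkeeping is not charged.

The lower bounds below apply to all methods. The methods constructed for Theorem 1.1 are deterministic and never resume a suspended copy.

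For real $s>0$, a *block of length $s$* runs a fresh copy for at most $\lfloor s\rfloor$ steps. It costs at most $s$ and fails with probability $\mathbf P(T>s)$. A *round* is a finite list of blocks. For a round of type $r$, with lengths $s_1,\ldots,s_N$, write

$$c_r=\sum_{i=1}^N s_i,\qquad f_r=\prod_{i=1}^N\mathbf P(T>s_i).$$

**Definition.** A *plan* is a countable family of round types $r$, each with $c_r\ge1$ and a nondecreasing function $n_r:[1,\infty)\to\{0,1,2,\ldots\}$. Its *load* is

$$L(t)=\sum_rc_rn_r(t)+\sup_rc_rn_r(t). \tag{2.1}$$

The plan is *feasible* if $L(t)\le t$ for all $t\ge1$, and the types with $n_r\not\equiv0$ contain arbitrarily long blocks.

The number $n_r(t)$ is how many rounds of type $r$ are to be finished by time $t$. The supremum in (2.1) is not needed until Section 5, where it pays for the forward run. When two plans are merged, the new load is at most the sum of their loads.

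Let job $(r,i)$ be the $i$th round of type $r$. For a feasible plan, the sets $J_t=\{(r,i):1\le i\le n_r(t)\}$ are finite and increase with $t$. Hence the jobs can be listed so that every $J_t$ is an initial segment. This is Jackson's earliest due date order [5]. The idea of sharing time among infinitely many procedures goes back to Levin [6].

**SHARE**
*Input:* a feasible plan, *Output:* $Y$

1) **For** each job $(r,i)$, in the order above
2) &emsp;**For** each length $s$ in a round of type $r$
3) &emsp;&emsp;**Run** a block of length $s$
4) &emsp;&emsp;**If** it succeeds, **let** $Y$ be its result and **stop**

**Lemma 2.1.** *For a feasible plan, **SHARE** halts with probability $1$, and for every type $r$ and $t\ge1$,*

$$\mathbf P(W>t)\le f_r^{\,n_r(t)}. \tag{2.2}$$

*Proof.* The jobs in $J_t$ come first and cost at most $t$ in total. So $W>t$ requires all their blocks to fail, and in particular those in the $n_r(t)$ rounds of type $r$. These blocks are independent, which gives (2.2). Also $\mathbf P(W=\infty)\le\mathbf P(T>s)$ for every length $s$ in use, and these lengths are unbounded. ∎

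## 3. INTERRUPTIBLE PERFECT SAMPLING WITH UNKNOWN MEAN

It is useful to let the exponent depend on $t$ and $\mu$ separately, and not only on $k=t/\mu$.

**Definition.** A *profile* is a function $\Psi:[1,\infty)^2\to[0,\infty)$ such that $\Psi(t,\mu)$ is nondecreasing in $t$, nonincreasing in $\mu$, and zero for $\mu>t$. It is *attainable with constant $C\ge1$* if one method has $\mathbf P(W>t)\le Ce^{-\Psi(t,\mathbf E[T])}$ for every problem and every $t\ge1$.

A nondecreasing $\psi$ gives the profile $\Psi(t,\mu)=\psi(t/\mu)$ for $\mu\le t$. Attainability then means (1.3), and

$$\int_1^t\psi(t/\mu)\,d\mu=t\int_1^t\frac{\psi(k)}{k^2}\,dk,\qquad \psi(t)+\int_1^t\psi(t/\mu)\,d\mu\le\int_0^t\psi(t/\mu)\,d\mu=tI(\psi). \tag{3.1}$$

The *doubling plan* for a profile $\Psi$ has one type for each integer $j\ge0$. A round of type $j$ is a single block of length $e2^{j+1}$, and $n_j(t)=\lfloor\Psi(t,2^j)\rfloor$.

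**Lemma 3.1.** *The doubling plan for $\Psi$ has load*

$$L(t)\le22\left(\Psi(t,1)+\int_1^t\Psi(t,\mu)\,d\mu\right). \tag{3.2}$$

*For a problem with mean $\mu\in[2^j,2^{j+1})$, it satisfies $f_j^{\,n_j(t)}\le e^{1-\Psi(t,\mu)}$.*

*Proof.* For $j\ge1$, monotonicity gives $2^j\Psi(t,2^j)\le2\int_{2^{j-1}}^{2^j}\Psi(t,\mu)\,d\mu$. The load is at most $4e\sum_{j\ge0}2^j\Psi(t,2^j)$, and $8e<22$, so (3.2) follows. Markov's inequality gives $f_j\le1/e$, and $n_j(t)\ge\Psi(t,\mu)-1$. ∎

**Example 1.** For $k=t/\mu\ge1$, take $\Psi_1=k/(2+\ln k)^2$ and $\Psi_2=k/(2+\ln\mu)^2$. Both define profiles. The expression in parentheses in (3.2) is at most $t/2$ for the first and $3t/4$ for the second. So the doubling plan for $\max\{\Psi_1,\Psi_2\}/28$ is feasible, and one method gives

$$\mathbf P(W>k\mu)\le\exp\left(1-\frac{k}{28\,(2+\ln\min\{k,\mu\})^2}\right)\quad\text{for all }k\ge1. \tag{3.3}$$

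This tail is exponential on each fixed problem, and its exponent is within a factor of order $\ln^2k$ of linear uniformly over problems. The constant $28$ has not been optimized; the gain over (1.2) is in the order of growth.

The next lemma limits what any method can do. Like the lower bound on expected time in [7], it plays all scales against each other. The choice of a Pareto law with index $2$ is what produces the sharp constant.

**Lemma 3.2.** *There are problems indexed by $m>0$, where problem $m$ has mean in $[m,m+1]$, with the following property. For every method and $t\ge1$, there is a measurable $h\ge0$ such that*

$$\mathbf P_m(W>t)\ge e^{-h(m)}\ \text{ for all }m,\qquad\int_0^\infty h(m)\,dm\le4t. \tag{3.4}$$

*Consequently, every profile attainable with constant $C$ satisfies*

$$\int_1^t(\Psi(t,\mu)-\ln C)^+\,d\mu\le4t\quad\text{for all }t\ge1. \tag{3.5}$$

*Proof.* Let $U$ be uniform on $(0,1]$. Problem $m$ runs for $T=\lceil(m/2)U^{-1/2}\rceil$ steps and returns an independent fair bit. Since $\mathbf E[U^{-1/2}]=2$, its mean lies in $[m,m+1]$. For an integer $\ell\ge1$,

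$$q_m(\ell):=\mathbf P_m(T>\ell)=\min\{1,(m/(2\ell))^2\},$$

and so

$$\int_0^\infty-\ln q_m(\ell)\,dm=\int_0^{2\ell}2\ln(2\ell/m)\,dm=4\ell. \tag{3.6}$$

Fix the method's own randomness, and follow the method up to time $t$ on the assumption that no copy finishes. Let $\ell_1,\ldots,\ell_N$ be the numbers of steps received by the copies it has started. These numbers do not depend on $m$, and their sum is at most $t$. If copy $i$ needs more than $\ell_i$ steps for every $i$, then $W>t$. Averaging over the method's randomness and applying Jensen's inequality,

$$\mathbf P_m(W>t)\ge\mathbf E\prod_iq_m(\ell_i)\ge e^{-h(m)},\qquad h(m):=\mathbf E\sum_i-\ln q_m(\ell_i). \tag{3.7}$$

Tonelli's theorem and (3.6) give $\int_0^\infty h=4\,\mathbf E\sum_i\ell_i\le4t$.

If the method attains $\Psi$ with constant $C$, then $\Psi(t,m+1)\le\Psi(t,\mathbf E_m[T])\le h(m)+\ln C$. Since $h\ge0$, integrating over $m$ gives (3.5). ∎

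*Proof of Theorem 1.1(a) for interruptible algorithms.* Suppose (1.3) holds. By (3.5) and (3.1), $\int_1^t\psi(k)k^{-2}dk\le4+\ln C$ for every $t$. Hence $I(\psi)\le4+\ln C$.

Conversely, suppose $I(\psi)<\infty$. Adding $\sqrt k$ to $\psi$ keeps the integral finite, so assume that $\psi$ is unbounded. Choose $k_0\geq1$ so that $\psi_0(k)=\psi(k)\mathbf 1(k\ge k_0)$ has $I(\psi_0)\le1/22$. By (3.1) and (3.2), the doubling plan for the profile of $\psi_0$ has load at most $t$. It uses every type, so it is feasible. Lemmas 2.1 and 3.1 then give (1.3) with $C=e^{1+\psi(k_0)}$. ∎

## 4. HARMONIC METHOD FOR INTERRUPTIBLE PERFECT SAMPLING

Lemma 3.1 uses Markov's inequality at a single block length. No distribution makes that inequality tight at many lengths at once, so a round containing many lengths can do better.

A *harmonic round* has blocks of lengths $b,b/2,\ldots,b/N$. Its total length is $bH_N$, where $H_N=\sum_{i\le N}1/i$. This pattern also appears in the wide search of [2], and the sequence of [7] is a dyadic version of it. What is needed here is its exact worst-case exponent.

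**Lemma 4.1.** *Let $T$ have mean $\mu$, and put $x=b/\mu$. If $x\ge1/4$ and $N\ge4x$, then*

$$\prod_{i=1}^N\mathbf P(T>b/i)\le(4ex)^2e^{-4x}. \tag{4.1}$$

*Proof.* For $y>0$, let $Q(y)$ be the least positive integer $s$ with $\mathbf P(T>s)\le e^{-y}$. For real $s\ge0$, the inequality $Q(y)\le s$ holds exactly when $y\le-\ln\mathbf P(T>s)$. Therefore

$$-\ln\mathbf P(T>s)=\int_0^\infty\mathbf 1(Q(y)\le s)\,dy,\qquad\mathbf P(T>s)=\int_0^\infty\mathbf 1(Q(y)>s)e^{-y}\,dy.$$

Integrating the second identity over $s$ gives $\int_0^\infty Q(y)e^{-y}dy=\mu$. Summing the first over $s=b/i$ gives

$$-\ln\prod_{i=1}^N\mathbf P(T>b/i)=\int_0^\infty\min\{N,\lfloor b/Q(y)\rfloor\}\,dy. \tag{4.2}$$

Put $z=2xe^{-y/2}$. The arithmetic-geometric mean inequality gives $b/Q(y)\ge2z-z^2Q(y)/b$. Also $N\ge4x\ge2z$. Hence the integrand in (4.2) is at least

$$4xe^{-y/2}-\frac{4x^2}{b}Q(y)e^{-y}-1.$$

Use this bound for $y\le2\ln(4x)$, and the bound $0$ for larger $y$. The integral is then at least

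$$(8x-2)-\frac{4x^2\mu}{b}-2\ln(4x)=4x-2\ln(4ex).\qquad∎$$

For a profile $\Psi$, set

$$\|\Psi\|=\sup_{t\ge1}\frac1t\int_1^t\Psi(t,\mu)\,d\mu,\qquad w_t(\mu)=\frac{\mu\Psi(t,\mu)}t.$$

Thus $w_t(\mu)$ is the exponent divided by $k=t/\mu$.

**Definition.** A profile is *$\delta$-flat* if for every $t$, the function $w_t$ is at most $\delta$ and has total variation at most $2\delta$ on $[1,\infty)$.

The condition on variation is automatic when $w_t\le\delta$ and $w_t$ is unimodal.

**Lemma 4.2.** *For each $\epsilon\in(0,1)$ there is a $\delta>0$ such that every $\delta$-flat profile with $\|\Psi\|\le4-\epsilon$ is attainable with constant $e$, and no $\delta$-flat profile with $\|\Psi\|\ge4+\epsilon$ is attainable with constant $e$.*

*Proof.* Let $\Psi$ be $\delta$-flat, with $\delta<1$. For any $M\ge1$,

$$\int_0^t\min\{M,\delta t/\mu\}\,d\mu=\delta t\,(1+\ln(M/\delta)). \tag{4.3}$$

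Suppose first that $\Psi$ is attainable with constant $e$. Write $\Psi=(\Psi-1)^++\min\{1,\Psi\}$. Then (3.5) and (4.3) give $\|\Psi\|\le4+\delta(1+\ln(1/\delta))$. This is below $4+\epsilon$ for small $\delta$, which proves the second assertion.

Now suppose $\|\Psi\|\le4-\epsilon$. Put $\eta=\epsilon/24$, so that $4(1-\eta)^3\ge4-\epsilon/2$. Choose an integer $B\ge1$, and then an integer $R\ge2$, such that

$$2\ln(4eB)\le4\eta B,\qquad H_{4BR}\le\frac{\ln R}{1-\eta}. \tag{4.4}$$

The second choice is possible because $H_{4BR}\le1+\ln(4B)+\ln R$. Set $N=4BR$ and $M=N/\eta$. All of these numbers depend only on $\epsilon$.

The plan has two parts. The first handles pairs $(t,\mu)$ with $\Psi(t,\mu)\ge M$. For each integer $r\ge0$, let $K_r=[R^r,R^{r+1})$. Let type $r$ be the harmonic round with $N$ blocks and longest block $b_r=BR^{r+1}$. Define

$$A_r(t)=\sup_{\mu\in K_r}\mu\Psi(t,\mu),\qquad u_r(t)=\frac{A_r(t)}{4(1-\eta)^2b_r},\qquad n_r(t)=\lfloor u_r(t)\rfloor.$$

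These functions are nondecreasing in $t$.

Consider a problem with mean $\mu\in K_r$. Then $x=b_r/\mu$ lies in $(B,BR]$, so Lemma 4.1 applies. Since $\ln(4ex)/x$ decreases for $x\ge1/4$, (4.4) gives

$$f_r\le\exp(-4(1-\eta)b_r/\mu).$$

If $\Psi(t,\mu)\ge M$, then $u_r(t)\ge\mu\Psi(t,\mu)/(4b_r)\ge M/N=1/\eta$. Hence $n_r(t)\ge(1-\eta)u_r(t)$, and

$$f_r^{\,n_r(t)}\le\exp(-A_r(t)/\mu)\le e^{-\Psi(t,\mu)}. \tag{4.5}$$

To bound the load of this part, fix $t$ and let $V_r$ be the variation of $w_t$ on $K_r$. For every $\mu\in K_r$, it holds that $A_r(t)\le t\,(w_t(\mu)+V_r)$. Averaging against the probability measure $d\mu/(\mu\ln R)$ on $K_r$ yields

$$A_r(t)\le\frac1{\ln R}\int_{K_r}\Psi(t,\mu)\,d\mu+tV_r.$$

So $\sum_rA_r(t)\le t\,(\|\Psi\|/\ln R+2\delta)$, while $\sup_rA_r(t)\le\delta t$. By (4.4),

$$c_rn_r(t)\le b_rH_Nu_r(t)\le\frac{A_r(t)\ln R}{4(1-\eta)^3}.$$

The first part therefore has load at most

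$$\frac{4-\epsilon+3\delta\ln R}{4-\epsilon/2}\;t. \tag{4.6}$$

The second part is the doubling plan for the profile $\Psi_0(t,\mu)=\min\{M,\delta t/\mu\}\mathbf 1(\mu\le t)$. It uses arbitrarily long blocks. Whenever $\Psi(t,\mu)<M$, flatness gives $\Psi(t,\mu)\le\Psi_0(t,\mu)$. Lemma 3.1 then supplies a type $j$ with

$$f_j^{\,n_j(t)}\le e^{1-\Psi(t,\mu)}. \tag{4.7}$$

The sum $\Psi_0(t,1)+\int_1^t\Psi_0(t,\mu)\,d\mu$ is at most the integral in (4.3). So by (3.2), the second part has load at most

$$22\,\delta\,(1+\ln(M/\delta))\,t. \tag{4.8}$$

For $\delta$ small enough in terms of $\epsilon$, the sum of (4.6) and (4.8) is at most $t$. The merged plan is then feasible, and Lemma 2.1 with (4.5) and (4.7) completes the proof. ∎

*Proof of Theorem 1.1(b) for interruptible algorithms.* For the profile of $\psi$, (3.1) gives $\|\Psi\|=I(\psi)$. For $\mu\le t$, the value $w_t(\mu)$ equals $\psi(k)/k$ at $k=t/\mu$. So $w_t$ is nondecreasing on $[1,t]$, is at most $\psi(1)\le\delta$, and vanishes beyond $t$. The profile is $\delta$-flat, and Lemma 4.2 applies. ∎

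### 4.1. Partial Knowledge of the Mean

Sometimes the mean is known only to within a large factor $\Lambda$. An exponential tail is then possible, and its best rate can be found to first order.

**Corollary 4.3.** *Let $\mu_0\ge1$. Let $c^*$ be the supremum of those $c$ for which some method and constant $C$ give $\mathbf P(W>k\mathbf E[T])\le Ce^{-ck}$ for all $k\ge1$ and all problems with mean in $[\mu_0,\Lambda\mu_0]$. Then, uniformly in $\mu_0$,*

$$c^*=\frac{4+o(1)}{\ln\Lambda}\quad\text{as }\Lambda\to\infty.$$

*Proof.* Let $\Psi(t,\mu)=ct/\max\{\mu,\mu_0\}$ for $\mu\le\min\{t,\Lambda\mu_0\}$, and $0$ otherwise. This profile is $c$-flat, and $\|\Psi\|\le c(1+\ln\Lambda)$. By Lemma 4.2, the rate $c=(4-\epsilon)/(1+\ln\Lambda)$ is achieved once $\Lambda$ is large enough in terms of $\epsilon$.

For the converse, let $\Lambda>2$ and $t\ge\Lambda\mu_0$. The problems of Lemma 3.2 with $\mu_0\le m\le\Lambda\mu_0-1$ have means in the given interval. For these $m$, a method with rate $c$ has $h(m)\ge ct/(m+1)-\ln C$. Integrate over $m$, divide by $t$, and let $t\to\infty$. This gives $c\ln(\Lambda\mu_0/(\mu_0+1))\le4$, and so $c\le4/\ln(\Lambda/2)$. ∎

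## 5. COUPLING FROM THE PAST

The setting is that of [4, Section 5]. A Markov chain on $\Omega$ with stationary distribution $\pi$ is driven by an update function $\phi$ and independent uniforms $U_{-1},U_{-2},\ldots$, through $X_{i+1}=\phi(X_i,U_i)$. For $a\le b\le0$, let $F_a^b$ be the resulting map from the state at time $a$ to the state at time $b$.

For $a<b\le0$, the *window* $[a,b)$ consists of the steps $a,\ldots,b-1$. The coalescence test **CC** is a function of the sequence $(U_a,\ldots,U_{b-1})$. It either *fails*, or *succeeds* and returns a state $y$ with $F_a^b(\Omega)=\{y\}$. It is allowed to fail even when coalescence has occurred.

**Definition.** A *CFTP problem* consists of $\phi$ and **CC** such that $T=\min\{\ell:\mathbf{CC}\text{ succeeds on }[-\ell,0)\}$ has finite mean $\mu$, and **CC** succeeds on $[-\ell,0)$ for every $\ell\ge T$.

**Definition.** A *CFTP method* calls **CC** on a sequence of windows, paying $b-a$ for the window $[a,b)$. It ends by choosing a window $[a,b)$ on which a call returned a state $y$, and paying $-b$ to compute its output $F_b^0(y)$. All of its choices depend only on its own randomness and on which earlier calls succeeded. The total paid is $W$, which must be finite with probability $1$.

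All successful windows lead to the same state at time $0$, and this state has distribution $\pi$ [8]. So every CFTP method is exact, however its windows overlap.

A block of length $s$ is now a call on a window of $\lfloor s\rfloor$ steps. If $s<1$, the block is skipped and counted as a failure. By consistency and shift invariance, a block fails with probability $\mathbf P(T>s)$, as before. Blocks on disjoint windows are independent.

If all blocks were laid end to end, the forward run could cost as much as all the tests together, and a factor of $2$ would be lost. The remedy is to let every round type start from time $0$ and reuse the same uniforms. Different types are then dependent, but (2.2) involves only one type at a time.

**SHARE_CFTP**
*Input:* a feasible plan, *Output:* $Y$

1) **Let** $d_r\leftarrow0$ for every type $r$
2) **For** each job $(r,i)$, in the order of Section 2
3) &emsp;**For** each length $s\ge1$ in a round of type $r$
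4) &emsp;&emsp;**Call CC** on $[-d_r-\lfloor s\rfloor,-d_r)$
5) &emsp;&emsp;**If** it returns $y$, **let** $Y\leftarrow F_{-d_r}^0(y)$ and **stop**
6) &emsp;&emsp;**Else let** $d_r\leftarrow d_r+\lfloor s\rfloor$

**Lemma 5.1.** *Lemma 2.1 holds for **SHARE_CFTP**.*

*Proof.* The window of each block is determined by the plan. Suppose **CC** succeeds on the window of some block belonging to a job in $J_t$. Then the first success also belongs to a job $(r',i)\in J_t$. The calls up to that point cost at most $\sum_rc_rn_r(t)$. The forward run costs at most $ic_{r'}\le\sup_rc_rn_r(t)$. Hence $W\le L(t)\le t$.

So $W>t$ requires all blocks in the first $n_r(t)$ rounds of type $r$ to fail. Their windows are disjoint, which gives (2.2). Halting follows as before. ∎

**Lemma 5.2.** *Lemma 3.2 holds for CFTP problems and CFTP methods.*

*Proof.* Take $\Omega=\{0,1\}$ and $\phi(x,u)=\mathbf 1(u\le1/2)$, so that every window coalesces. In problem $m$, let **CC** report the coalesced state on $[a,b)$ exactly when $b-a\ge(m/2)U_{b-1}^{-1/2}$. This test is consistent, and $T$ has the same law as in Lemma 3.2.

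Fix the method's randomness and follow it on the assumption that every call fails. Let $\ell_1,\ldots,\ell_N$ be the lengths of the calls completed by time $t$. Their sum is at most $t$, and if all these calls fail then $W>t$.

Calls with a common right endpoint all fail exactly when the longest of them fails. Groups of calls with different right endpoints are independent. So all $N$ calls fail with probability at least $\prod_iq_m(\ell_i)$. This gives (3.7), and the rest of the proof is unchanged. ∎

The arguments of Sections 3 and 4 use the nature of a method only through Lemmas 2.1 and 3.2. Therefore Theorem 1.1, the bound (3.3), Lemma 4.2, and Corollary 4.3 all hold for CFTP with the same constants.

### 5.1. Known Mean

When $\mu$ is known, the blocks can be laid end to end, with exponentially distributed lengths as in [1].

**EXP_CFTP**
*Input:* $\mu$, *Output:* $Y$

1) **Let** $d\leftarrow0$
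2) **Repeat**
3) &emsp;**Draw** $\xi$ exponential with mean $1$, and **let** $\ell\leftarrow\lfloor\mu\xi\rfloor$
4) &emsp;**If** $\ell\ge1$ and **CC** returns $y$ on $[-d-\ell,-d)$, **let** $Y\leftarrow F_{-d}^0(y)$ and **stop**
5) &emsp;**Let** $d\leftarrow d+\ell$

**Lemma 5.3.** *On every CFTP problem with mean $\mu$, **EXP_CFTP** satisfies (1.4).*

*Proof.* Let $\xi_1,\xi_2,\ldots$ be the exponential variables, and let $J$ be the index of the first successful block. Each failed block is paid for once in the test and once in the forward run. Thus $W\le\mu S$, where

$$S=2(\xi_1+\cdots+\xi_{J-1})+\xi_J.$$

The pairs formed by $\xi_j$ and the outcome of block $j$ are independent and identically distributed. Given $\xi_j=x$, the block fails with probability $q(x)=\mathbf P(T>\mu x)$. Here $0\le q\le1$ and $\int_0^\infty q(x)\,dx=1$. In particular $J<\infty$ with probability $1$.

Define the nondecreasing function

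$$v(k)=\begin{cases}e^{k/2},&k<0,\\3.3-1.5e^{-k/2},&k\ge0,\end{cases}$$

and let $g_n(k)=\mathbf P(S>k,\ J\le n)$. It suffices to show that $g_n(k)\le e^{-k/2}v(k)$ for all $n$ and all real $k$. This is clear for $n=0$. It also holds for every $n$ when $k\le2$, since the right side is then at least $1$. For $0\le k\le2$, this is the inequality $y+1.5/y\le3.3$ for $y=e^{k/2}\in[1,e]$.

Assume the claim for $n$, and let $k>2$. Conditioning on the first block,

$$g_{n+1}(k)\le e^{-k}+\int_0^\infty e^{-x}q(x)g_n(k-2x)\,dx\le e^{-k}+e^{-k/2}\int_0^\infty q(x)v(k-2x)\,dx.$$

The function $v(k-2x)$ is nonincreasing in $x$. Among functions $q$ with values in $[0,1]$ and integral $1$, the last integral is therefore largest for $q=\mathbf 1_{[0,1]}$. Its value there is $3.3-1.5(e-1)e^{-k/2}$. Since $1.5(e-1)-1>1.5$, it follows that $g_{n+1}(k)\le e^{-k/2}v(k)$. ∎

A method might try to improve on the rate $1/2$ by testing distant windows first, or by continuing to test after a success. The next lemma rules out any gain.

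**Lemma 5.4.** *Let $p\in(0,1)$ and $\gamma=-\ln(1-p)$. There is a monotone CFTP problem on two states, with mean $1/p$, on which every method has $\mathbf E[e^{\theta W}]=\infty$ for all $\theta>\gamma/2$.*

*Proof.* On $\Omega=\{0,1\}$, let $\phi(x,u)$ be $0$ if $u\le p/2$, be $1$ if $p/2<u\le p$, and be $x$ otherwise. Call step $i$ a *reset* if $U_i\le p$. The update is monotone, and the test that compares the chains started at $0$ and $1$ succeeds exactly when the window contains a reset. So $T$ is geometric with mean $1/p$.

It is enough to treat $\gamma/2<\theta\le\gamma$. For an integer $d\ge1$, let $\mathbf P^d$ be the law conditioned on there being no reset in $[-d,0)$. The conditioning event has positive probability, so the method halts with $\mathbf P^d$-probability $1$.

Fix the method's randomness. Let $\omega$ be a complete record of its calls and their outcomes, with $\mathbf P^d(\omega)>0$. Let $D$ be the union of the failed windows, and let $G=|D\cap[-d,0)|\le d$. Let $E$ be the event that each window recorded as successful contains a reset outside $D$. The record $\omega$ occurs exactly when $D$ contains no reset and $E$ occurs. By independence,

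$$\mathbf P(\omega)=e^{-\gamma|D|}\,\mathbf P(E),\qquad\mathbf P^d(\omega)=e^{-\gamma(|D|-G)}\,\mathbf P^d(E).$$

Deleting resets cannot cause $E$ to occur, so $\mathbf P^d(E)\le\mathbf P(E)$. Hence

$$\mathbf P(\omega)\ge e^{-\gamma G}\,\mathbf P^d(\omega). \tag{5.1}$$

Since $\mathbf P^d(\omega)>0$, the window $[a,b)$ used for the output has $a<-d$. Its test and the forward run together cost $-a>d$. The failed calls cost at least $G$. Thus $W\ge d+G$ on $\omega$, and (5.1) gives

$$e^{\theta W}\mathbf P(\omega)\ge e^{\theta d-(\gamma-\theta)G}\,\mathbf P^d(\omega)\ge e^{(2\theta-\gamma)d}\,\mathbf P^d(\omega).$$

Sum over the countably many records, and average over the method's randomness. The result is $\mathbf E[e^{\theta W}]\ge e^{(2\theta-\gamma)d}$, and $d$ is arbitrary. ∎

*Proof of Theorem 1.2.* The upper bound is Lemma 5.3. Given $c>1/2$, choose $p$ so small that $cp>-\tfrac12\ln(1-p)$. On the problem of Lemma 5.4, a bound $\mathbf P(W>k/p)=O(e^{-ck})$ would make $\mathbf E[e^{\theta W}]$ finite for every $\theta<cp$. This contradicts that lemma. ∎

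## 6. INTERRUPTION AND BIAS

A user who abandons CFTP after $t$ steps receives a sample conditioned on $W\le t$. Its total variation distance from $\pi$ is at most $\mathbf P(W>t)$. Each upper bound above is therefore also a bound on the bias caused by impatience. For example, with known mean, a budget of $2\mu\ln(3.3/\epsilon)$ steps keeps the bias at most $\epsilon$.

The lower bounds are worst-case statements about black-box methods. They leave room for procedures that use the structure of a particular chain or test. In particular, the hard problems of Lemma 5.2 rely on a test that overlooks coalescence. For the funnelling or reducible tests of [10] and [4], exponential tails remain available without knowledge of the mean. Theorem 1.1 shows that some assumption beyond consistency is necessary for that conclusion.
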